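\documentclass[final,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Shared Bodies Cannot Replace Personal Depth:\\ A Depth Hierarchy for Personalized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Personalized federated learning commonly splits a network into a shared body and client-specific heads. Recent work argues for deep, slim heads in place of shallow ones. However, the statistical cost of the body is divided among all clients, so one might expect a rich enough body to make personal depth unnecessary. We prove that it does not. For every depth $D$, width $w$ and advantage $\gamma$, we construct a finite federation of pairwise preference tasks that is solved exactly by ReLU heads of depth $D$ and width $w+2D$. On this federation, an ensemble of $T$ heads of depth $D'$ and width $W$ cannot reach error $1/2-\gamma$ unless $T(W+1)^{D'}>\gamma^2w^D/4-2$. The bound is unconditional. It allows arbitrary real weights and arbitrary shared bodies, chosen with full knowledge of the federation. It separates every two consecutive depths, is exponential for heads of constant depth, and has the optimal exponent whenever $D'$ divides $D$. The proof shows that a model which beats random guessing on nearly tied pairs must locally compute a polynomial of the true utility.
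\end{abstract}

\begin{keyword}
Personalized Federated Learning \sep Depth Separation \sep Boosting \sep Learning Theory
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In federated learning, many clients train together while their data stay local \cite{mcmahan}. When the clients differ, one model rarely serves them all. Personalized federated learning (PFL) often responds by composing a \emph{shared body}, which extracts features, with a \emph{personal head} for each client \cite{fedper,fedrep}. The main design decision is how much of the network should be personal.

Emrani, Najafi and Motahari \cite{ppfe} propose Progressive Personalized Federated Ensembles (PPFE), in which the heads grow deeper and slimmer over $T$ boosting stages. Their generalization bound charges a shared parameter $1/K$ of the price of a personal one, where $K$ is the number of clients. This quantifies the cost of personal depth. Its benefit rests on a weak-learning assumption, which they observe empirically to be easier to maintain with more expressive heads.

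Their bound itself puts this benefit in question. If shared capacity is almost free, why not enlarge the body and keep the heads shallow? Classical depth separations give no answer, because a body can compute any one hard function. A useful lower bound must hold against \emph{every} feature map, and it must allow each client to choose its weights freely. Such bounds are known for linear heads. To our knowledge, no superpolynomial separation of this kind was known against heads with even one hidden ReLU layer.

\subsection{Our Contribution}

We prove such a separation at all depths for pairwise preference learning, where a model scores two items and prefers the one with the higher score. For all $D$, $w$ and $\gamma$, we build a finite federation on which heads of depth $D$ and width $w+2D$ make no errors. Consider any ensemble of $T$ models whose heads have depth at most $D'$ and width at most $W$, each on its own arbitrary shared body. We show that
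\begin{equation}
\label{eq:intro}
\text{average error}\le\tfrac12-\gamma
\qquad\Longrightarrow\qquad
T\,(W+1)^{D'}>\tfrac14\gamma^2w^D-2 .
\end{equation}
This has three consequences. (i) For $w=2$, personal heads of size polynomial in $D$ suffice, while heads of constant depth need size $2^{\Omega(D)}$. (ii) Every personal layer matters: at depth $D-1$, the required width already rises to order $w^{D/(D-1)}$. (iii) Boosting does not close the gap. Small shallow heads are not even weak learners on this federation, and an additive ensemble of them needs exponentially many members.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:construction} builds the federation. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. Complete statements and proofs are in \ref{app}.

\section{Related Works}
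\label{sec:related}

\subsection{Shared Representations and Personal Heads}

FedPer \cite{fedper} and FedRep \cite{fedrep} fix the split between body and head, while PPFE \cite{ppfe} moves it between stages. The same architecture is used for personalized reward models trained on comparisons \cite{park}. Multi-task theory \cite{baxter,maurer,meta} explains how the cost of the body is spread over tasks. It controls estimation error, whereas our subject is approximation error.

For \emph{linear} heads, lower bounds over all feature maps are the subject of sign-rank and dimension complexity \cite{forster,bes,kms}; see \cite{approxsr,bun} for recent progress. For nonlinear heads one can compare VC dimensions. A ReLU network with $p$ parameters and $D$ layers has VC dimension $O(pD\log p)$ \cite{bhlm}, so that comparison yields only polynomial gaps.

\subsection{Depth Separation in Neural Networks}

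Separations for a single target function go back to Telgarsky \cite{telgarsky} and to Eldan and Shamir \cite{eldan}. Safran \cite{safran} recently obtained exponential gaps between all adjacent depths. The closest result in form to \eqref{eq:intro} is due to Krishnan and Mossel \cite{km}. They give a real-valued function of $n$ bits that has a deep network of constant width, and whose exact computation at depth $D'$ and width $W$ requires $W^{D'}=\Omega(2^n)$. All these theorems fix the input representation, and none survives a free shared body. Our bound does. It also concerns only the order of the scores, and it tolerates error close to $1/2$.

For well-spread input distributions, depth lower bounds face barriers from circuit complexity \cite{vs,vrps}. Our distributions concentrate on near ties, and we claim no polynomial bound on their densities.

The proof borrows four classical tools: the expansion of a ReLU network over its paths (see, e.g., \cite{paths}), the smoothing effect of the Radon transform \cite{natterer}, the differentiation argument for sums of ridge functions \cite{ds}, and the convexity step of dependent random choice \cite{fs}.

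\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $|E|$ for the Lebesgue measure or the cardinality of $E$. For a unit vector $v\in\R^2$, let $v^\perp$ be its rotation by a right angle.

A \emph{federation} consists of $K$ distributions $P_1,\dots,P_K$ over examples $(z,z',Y)$. Here $z,z'$ are items from a set $\mathcal Z$, and $Y\in\{\pm1\}$. A score function $h:\mathcal Z\to\R$ predicts $+1$ if $h(z')>h(z)$, and $-1$ otherwise. The \emph{error} of $(h_1,\dots,h_K)$ is the probability that $h_k$ mispredicts under $P_k$, averaged over $k$.

A \emph{head} is a ReLU network on a directed acyclic graph. It has $N_0$ input nodes, a constant node of value $1$, ReLU nodes, and one linear output node. Each ReLU node and the output receive a bias edge from the constant node, and every node has a directed path to the output. Weights are arbitrary real numbers. A \emph{path} of the head runs from an input node or the constant node to the output.

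\begin{definition}[$R$-Path Model]
An $R$-path model consists of a Borel function $f:\mathcal Z\to\R^{N_0}$, called the body, and for each client $k$ a head $g_k$ with $N_0$ inputs and at most $R$ paths. Client $k$ uses the score $h_k=g_k\circ f$. Different clients may use different graphs.
\end{definition}

A \emph{layered} head of depth $D'$ has $D'$ affine layers, with input sizes $N_0,\dots,N_{D'-1}$. Its \emph{width} is $\max_lN_l$. The number $N_0$ of features must be counted, since otherwise the body could output one score per client. A layered head has at most $\prod_l(N_l+1)$ paths, and a low-rank constraint on its matrices only restricts it. An ensemble
\[
h_k=\sum_{t=1}^T\beta_k^{(t)}\,g_k^{(t)}\circ f^{(t)}
\]
is again a model of this kind: concatenate the bodies and merge the output nodes. Its number of paths is at most the sum over its members.

\section{Proposed Construction}
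\label{sec:construction}

\subsection{Clients and Items}
\label{sec:fed}

Fix $D,w\ge2$. The construction also uses an integer $M$, scales $s_1,\dots,s_M\in(0,1]$ and a gap $\delta\in(0,1]$, which are specified in \ref{app:main}. A client is a point $\theta=(v,u)$ of $\Theta=S^1\times[0,1]^{D\times w}$. For a word $\omega\in[w]^D$, put
\[
m_\omega(u)=\prod_{l=1}^Du_{l,\omega_l}.
\]
There are \emph{plain} items $(0,x)$ and \emph{marked} items $(j,\omega,x)$, where $x\in[-3,3]^2$, $j\in[M]$ and $\omega\in[w]^D$. The utility of an item, which we also call its \emph{level}, is
\[
F_\theta(0,x)=\ip vx,\qquad F_\theta(j,\omega,x)=\ip vx+s_j\,m_\omega(u).
\]
A random plain item at level $y$ has $x=yv+\zeta v^\perp$, with $\zeta$ uniform on $[0,1]$. A random marked item at level $y$ has uniform $(j,\omega)$ and $x=(y-s_jm_\omega(u))v+\zeta v^\perp$.

To draw an example from $P_\theta$, choose $y\in[0,1]$ and $\xi\in[-\delta,\delta]$ uniformly. Then independently draw a plain item $z$ at level $y$ and a marked item $z'$ at level $y+\xi$. The label is $\operatorname{sign}\xi$.

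Given the label and $(j,\omega)$, the pair of positions is uniform on a parallelepiped in $\R^4$ that varies continuously with $\theta$. Hence $\theta\mapsto P_\theta$ is uniformly continuous in total variation. Partition $\Theta$ into $K$ boxes of equal volume, so small that any two distributions from one box are within $1/M$. The federation $\mathfrak F_M$ has one client from each box.

\subsection{Deep and Slim Heads}
\label{sec:upper}

Let $1\le D'\le D$ and $W_0=w^{\lceil D/D'\rceil}$. Cut $\omega$ into $D'$ nonempty blocks of length at most $\lceil D/D'\rceil$, and encode block $l$ as an integer $a_l\in[W_0]$. Then $m_\omega(u)=\prod_{l\le D'}U_{l,a_l}$ for numbers $U_{l,a}\in[0,1]$ that depend only on $u$.

The body outputs $x$, the $a_1$-th standard basis vector of $\R^{W_0}$ multiplied by $s_j$, and the pairs $(a_l,a_l^2)$ for $l\ge2$. On plain items it uses $0$ in place of $s_j$ and sets every $a_l=1$. Thus $A_1=s_jU_{1,a_1}$ is a linear function of the features. For $l=2,\dots,D'$, one hidden layer computes
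\[
A_l=\sum_{a=1}^{W_0}\operatorname{ReLU}\bigl(U_{l,a}A_{l-1}-(a_l^2-2a\,a_l+a^2)\bigr)=U_{l,a_l}A_{l-1}.
\]
The equality holds because $A_{l-1}\in[0,1]$, so all terms with $a\ne a_l$ vanish. The same layer copies forward the nonnegative numbers $\ip vx+5$ and $(a_{l'},a_{l'}^2)$ for $l'>l$. The output node returns $\ip vx+A_{D'}=F_\theta$. This head has depth $D'$, width at most $W_0+2D'$, and weight matrices of rank at most $2D'$.

\section{Theoretical Guarantees}
\label{sec:theory}

\subsection{Lower Bound on the Bias}

By \emph{bias} we mean the smallest population error within a class of models.

\begin{theorem}[Main Result (informal), see Theorem~\ref{thm:main}]
\label{thm:informal}
For suitable scales and large $M$, every model with error at most $1/2-\gamma$ on $\mathfrak F_M$ uses a head with more than $\gamma^2w^D/4-2$ paths, whatever its shared body is.
\end{theorem}

\begin{corollary}[Layered Heads (informal), see Corollary~\ref{cor:main}]
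Fix $\gamma$ and a divisor $D'$ of $D$. For large $w^D$, the least width at which heads of depth $D'$ reach error $1/2-\gamma$ is of order $w^{D/D'}$. Width $w^{D/D'}+2D'$ already gives error zero.
\end{corollary}

\begin{remark}[Weak Learning and Progressive Personalization]
Take $w=2$, fix $\gamma$, and allow widths polynomial in $D$. The population form of the weak-learning condition in \cite{ppfe} then fails for heads of depth $o(D/\log D)$, even before any reweighting. A schedule that adds one personal layer per stage needs $\Omega(D/\log D)$ stages. Since clients may use different graphs, the client-adaptive schedules suggested in \cite{ppfe} are also covered.
\end{remark}

\begin{remark}[Scope]
The body processes one item at a time, as is usual in ranking and reward modeling. The theorem also yields a statement for pointwise regression (Corollary~\ref{cor:main}), but it does not cover binary classification of single inputs. The proof uses compactness and gives no explicit values of $K$ or $\delta$. We make no claim about the convergence of any training method.
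\end{remark}

\paragraph{Bias and Variance Together}
With the body of Section~\ref{sec:upper}, heads of depth $D$ and width $w+2D$ have bias zero. A comparison uses two copies of a head, so its VC dimension is $\widetilde O(D^2(w+D)^2)$ \cite{bhlm}. Empirical risk minimization therefore reaches error $\varepsilon$ from $\widetilde O(D^2(w+D)^2/\varepsilon)$ examples per client \cite{behw}. In contrast, for $w=2$, a model with heads of constant depth either has bias above $1/2-\gamma$ or has $2^{\Omega(D)}$ personal parameters. Those are the parameters whose cost in the bound of \cite{ppfe} is not divided by $K$.

\subsection{Outline of the Analysis}

The scores of any $R+1$ clients satisfy a fixed linear relation at all items where their activation patterns agree. If the scores were the utilities, this would contradict the linear independence of the $w^D$ monomials $m_\omega$. But a score need only order nearly tied items slightly better than chance. It can be nonmonotone in the utility, and its magnitude can vary wildly.

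We remove this freedom in three steps. First, an advantage on near ties confines the scores of many items to intervals that depend only on their level (Lemma~\ref{lem:intervals}). Second, the linear relations on plain items force these intervals to follow a nonconstant polynomial at most scales (Lemma~\ref{lem:local}). Third, the leading terms of these polynomials give a linear relation among the monomials.

\section{Conclusion}
\label{sec:conclusion}

Neither a richer shared body nor a small ensemble can substitute for depth in the personal head. For the federations built here, the number of personal paths determines what a model can achieve, and depth is the economical way to obtain paths. This supports the deep and slim heads of \cite{ppfe} on the side of approximation. Two questions remain: whether the hierarchy holds for binary classification of single inputs, and how large the gap $\delta$ can be made.

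\begin{thebibliography}{99}\small
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Ag\"uera y Arcas, Communication-efficient learning of deep networks from decentralized data, AISTATS, 2017.
\bibitem{fedper} M. Arivazhagan, V. Aggarwal, A. Singh, S. Choudhary, Federated learning with personalization layers, arXiv:1912.00818.
\bibitem{fedrep} L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai, Exploiting shared representations for personalized federated learning, ICML, 2021.
\bibitem{ppfe} A. Emrani, A. Najafi, A. Motahari, Federated ensemble learning with progressive model personalization, arXiv:2602.14244.
\bibitem{park} C. Park et al., RLHF from heterogeneous feedback via personalization and preference aggregation, arXiv:2405.00254.
\bibitem{baxter} J. Baxter, A model of inductive bias learning, JAIR 12 (2000).
\bibitem{maurer} A. Maurer, M. Pontil, B. Romera-Paredes, The benefit of multitask representation learning, JMLR 17 (2016).
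\bibitem{meta} M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman, Metalearning with very few samples per task, COLT, 2024.
\bibitem{forster} J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, JCSS 65 (2002).
\bibitem{bes} S. Ben-David, N. Eiron, H. Simon, Limitations of learning via embeddings in Euclidean half spaces, JMLR 3 (2002).
\bibitem{kms} P. Kamath, O. Montasser, N. Srebro, Approximate is good enough: probabilistic variants of dimensional and margin complexity, COLT, 2020.
\bibitem{approxsr} R. Bindua, H. Hatami, H. Karimi, R. Robere, Lower bounds for approximate sign rank, arXiv:2605.01038.
\bibitem{bun} M. Bun, M. Juvekar, UPP$^{\mathrm{cc}}$ is not closed under intersection, arXiv:2610.37634.
\bibitem{bhlm} P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, JMLR 20 (2019).
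\bibitem{telgarsky} M. Telgarsky, Benefits of depth in neural networks, COLT, 2016.
\bibitem{eldan} R. Eldan, O. Shamir, The power of depth for feedforward neural networks, COLT, 2016.
\bibitem{safran} I. Safran, Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks, arXiv:2608.23877.
\bibitem{km} N. Krishnan, E. Mossel, Depth lower bounds for ReLU networks with binary inputs, arXiv:2606.18540.
\bibitem{vs} G. Vardi, O. Shamir, Neural networks with small weights and depth-separation barriers, NeurIPS, 2020.
\bibitem{vrps} G. Vardi, D. Reichman, T. Pitassi, O. Shamir, Size and depth separation in approximating benign functions with neural networks, COLT, 2021.
\bibitem{paths} A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous, Y. LeCun, The loss surfaces of multilayer networks, AISTATS, 2015.
\bibitem{natterer} F. Natterer, The Mathematics of Computerized Tomography, Wiley, 1986.
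\bibitem{ds} P. Diaconis, M. Shahshahani, On nonlinear functions of linear combinations, SIAM J. Sci. Stat. Comput. 5 (1984).
\bibitem{fs} J. Fox, B. Sudakov, Dependent random choice, Random Struct. Algorithms 38 (2011).
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, Learnability and the Vapnik--Chervonenkis dimension, JACM 36 (1989).
\bibitem{haussler} D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension, JCTA 69 (1995).
\end{thebibliography}

\appendix
\section{Complete Theorems and Proofs}
\label{app}

\ref{app:prelim} collects standard facts, \ref{app:tools} proves a smoothing lemma and a rigidity lemma, and \ref{app:main} proves the main results. A random client is uniform on $\Theta$, and $J=R+1$ throughout. The events below are built from Borel sets and their projections, so they are Lebesgue measurable.

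\subsection{Preliminaries}
\label{app:prelim}

In a head with at most $R$ paths, each input node starts a path, and so does the bias edge of each ReLU node. There are therefore only finitely many possible graphs. The \emph{type} of a client at an item is its graph together with the set of ReLU nodes that are positive on that item. The number of types is at most a constant $C=C(R)$.

\begin{lemma}[Path Expansion]
\label{lem:paths}
For any $J$ clients in an $R$-path model, with scores $h_1,\dots,h_J$, there is $c\in\R^J\setminus\{0\}$ such that $\sum_ic_ih_i(z)=0$ at every item $z$ where the $J$ types agree.
\end{lemma}
\begin{proof}
Let $\lambda_i\in\R^R$ list the products of the weights along the paths of head $i$, padded with zeros. For a type $\sigma$, let $\Phi(z,\sigma)\in\R^R$ list, for each path, the value of its source node if all its ReLU nodes are positive in $\sigma$, and $0$ otherwise. If client $i$ has type $\sigma$ at $z$, then $h_i(z)=\ip{\lambda_i}{\Phi(z,\sigma)}$. Choose $c\ne0$ with $\sum_ic_i\lambda_i=0$.
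\end{proof}

For a body $f$, let $\mathcal A_f$ consist of all sets $\{g\circ f\le b\}$ and $\{g\circ f<b\}$, where $b\in\R$ and $g$ has at most $R$ paths. Its VC dimension is bounded in terms of $R$ alone \cite{bhlm}. By \cite{haussler}, for every probability measure $\nu$ and every $\eta>0$, there are at most $N(\eta,R)$ members of $\mathcal A_f$ such that each $A\in\mathcal A_f$ satisfies $\nu(A\triangle A')\le\eta$ for one of them, $A'$. The number $N(\eta,R)$ does not depend on $f$ or $\nu$.

We also use the following \emph{collision bound}. Given a random variable $X$, suppose that a random client succeeds with probability $p(X)$ and then receives one of $L$ labels. Then $J$ independent clients all succeed with the same label with probability at least
\begin{equation}
\label{eq:collision}
\E\,(p(X)/L)^J\ge(\E\,p(X)/L)^J .
\end{equation}
To see this, take the most likely label for each $X$ and apply Jensen's inequality.

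\subsection{Special Tools for Ridge Functions}
\label{app:tools}

Let $\mu^0_{\theta,y}$ and $\mu^1_{\theta,y}$ be the laws of a plain and a marked item at level $y$, respectively.

\begin{lemma}[Smoothing]
\label{lem:smooth}
There is a function $\kappa$, depending only on $R$, with $\kappa(r)\to0$ as $r\to0$, such that the following holds. For every $M$, all scales $s_j\in(0,1]$, every body $f$, $a\in\{0,1\}$ and $|\xi|\le r\le1$,
\[
\E_\theta\sup_{A\in\mathcal A_f}\int_0^1\bigl|\mu^a_{\theta,y+\xi}(A)-\mu^a_{\theta,y}(A)\bigr|\,dy\le\kappa(r).
\]
\end{lemma}
\begin{proof}
For a Borel set $E\subseteq[-3,3]^2$, let $\mathcal R_vE(y)$ be the length of $E\cap\{\ip vx=y\}$, and put
\[
\Delta_v(E)=\int_\R|\mathcal R_vE(y+\xi)-\mathcal R_vE(y)|\,dy .
\]
The Fourier transform of $\mathcal R_vE$ at $t$ is $\widehat{1_E}(tv)$. Plancherel's theorem, the inequality $|e^{i\xi t}-1|^2\le2r|t|$ and polar coordinates give
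\[
\E_v\int_\R|\mathcal R_vE(y+\xi)-\mathcal R_vE(y)|^2dy
\le O(r)\,\E_v\int_\R|t|\,|\widehat{1_E}(tv)|^2dt=O(r).
\]
The integrand on the left has bounded support, so $\E_v\Delta_v(E)=O(r^{1/2})$.

Let $\Sigma_v=\{yv+\zeta v^\perp:|y|\le2,\ 0\le\zeta\le1\}$. Take $L=\lceil r^{-1/4}\rceil$ equally spaced directions $v_1,\dots,v_L$. Each $v$ has $|\Sigma_v\triangle\Sigma_{v_i}|=O(1/L)$ for some $i$. Since $|\Delta_v(E)-\Delta_v(E')|\le2|E\triangle E'|$,
\[
\E_v\Delta_v(E\cap\Sigma_v)\le O(1/L)+\sum_{i=1}^L\E_v\Delta_v(E\cap\Sigma_{v_i})=O(r^{1/4}).
\]

Take $a=1$; the case $a=0$ is the same with one slice and no offset. If $A$ has slices $A_{j,\omega}\subseteq[-3,3]^2$, then for $y\in[-1,2]$,
\[
\mu^1_{\theta,y}(A)=\E_{j,\omega}\,\mathcal R_v(A_{j,\omega}\cap\Sigma_v)\bigl(y-s_jm_\omega(u)\bigr).
\]
For fixed $A$, the integral in the lemma therefore has expectation $O(r^{1/4})$. Replacing $A$ by $A'$ changes that integral by at most $72\,\nu(A\triangle A')$, where $\nu$ is the uniform distribution on marked items. So we may take $\kappa(r)=\inf_{\eta>0}\bigl(72\eta+C_0N(\eta,R)\,r^{1/4}\bigr)$ for an absolute constant $C_0$.
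\end{proof}

Below, intervals may be empty or unbounded, and sums of intervals are Minkowski sums. Let $\mathcal Q$ be the compact set of polynomials $p$ of degree at most $R$ with $p(0)=0$ and $\max_{[-1,1]}|p|=1$.

\begin{definition}[$\eta$-Polynomial Function]
An interval-valued function $I$ is \emph{$\eta$-polynomial} if there are $p\in\mathcal Q$, $a\ne0$ and $b\in\R$ such that
\[
I(y)\subseteq b+a\,[p(y)-\eta,\ p(y)+\eta]
\]
for all $y\in[-1,1]$ outside a set of measure at most $\eta$.
\end{definition}

This property is unchanged by an invertible affine map of the values. The next lemma assumes neither boundedness nor monotonicity.

\begin{lemma}[Rigidity]
\label{lem:rigid}
Let $1\le q\le R+1$. For each $M$ in an infinite sequence, let $I_1^M,\dots,I_q^M$ be interval-valued step functions, and let $v_1^M,\dots,v_q^M$ be unit vectors that converge to pairwise nonparallel limits. Suppose that, as $M\to\infty$,
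\begin{enumerate}
\item[(i)] $\max_i\sup_{b\in\R}\bigl|\{y\in[-1,1]:b\in I_i^M(y)\}\bigr|\to0$;
\item[(ii)] $\bigl|\{x\in\R^2:\|x\|\le2,\ 0\notin\sum_iI_i^M(\ip{v_i^M}x)\}\bigr|\to0$.
\end{enumerate}
Then for every $\eta>0$, some $I_i^M$ is $\eta$-polynomial.
\end{lemma}
\begin{proof}
We omit the superscript $M$, take $M$ large and pass to subsequences freely. Fix $\beta\in(0,1)$ with $|\ip{v_i}{v_k}|\le1-\beta$ and $|\ip{v_i^\perp}{v_k}|\ge\beta$ for all $i\ne k$. For $|y|\le1$, consider the segment
\[
\Gamma_i(y)=\{yv_i+\zeta v_i^\perp:|\zeta|\le\beta\}.
\]
Along it, each other coordinate $\ip{v_k}x$ stays in $[-1,1]$ and moves at speed at least $\beta$. Call $y$ \emph{typical} for $i$ if the relation $0\in\sum_kI_k(\ip{v_k}x)$ fails on at most length $\beta/2$ of $\Gamma_i(y)$. By (ii) and Markov's inequality, all $y$ outside a set of measure $o(1)$ are typical. For these, $I_i(y)\ne\emptyset$.

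\medskip\noindent\textbf{Stage i) Boundedness.}
Choose step functions $\phi_i$ with $\phi_i(y)\in I_i(y)$ whenever this interval is nonempty. Put $\alpha=\beta^2/(4q)$. Let $a_i^-$ and $a_i^+$ be $\alpha$- and $(1-\alpha)$-quantiles of $\phi_i$ under the uniform law on $[-1,1]$. By (i), $\phi_i$ takes each value on a set of measure $o(1)$, so $a_i^+>a_i^-$.

Subtract $a_i^-$ from $I_i$ and $\phi_i$, and divide all of them by $\max_k(a_k^+-a_k^-)$. Hypothesis (i) is preserved. The relation becomes $b_M\in\sum_kI_k(\ip{v_k}x)$ for some number $b_M$. Now $\phi_i\in[0,1]$ outside a set of measure at most $4\alpha$. An interval that meets $[0,1]$ without lying inside it contains $0$ or $1$. By (i), the set $X_i=\{y\in[-1,1]:I_i(y)\not\subseteq[0,1]\}$ thus has measure at most $4\alpha+o(1)$.

The points of $\Gamma_i(y)$ with $\ip{v_k}x\in X_k$ for some $k\ne i$ have total length at most $(q-1)(4\alpha+o(1))/\beta\le\beta$. The segment has length $2\beta$. So for typical $y$, it contains a point where the relation holds and all the other intervals lie in $[0,1]$. Hence $I_i(y)$ meets $[b_M-q+1,b_M]$. Taking a typical $y\notin X_i$ shows that $b_M\in[0,q]$.

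It follows that $I_i(y)$ meets $[-q,q]$ for every typical $y$. By (i) again, $I_i(y)$ is a nonempty subset of $[-q,q]$ outside a set of measure $o(1)$. Redefine $\phi_i=0$ on that exceptional set. A subinterval of $[-q,q]$ longer than $\epsilon$ contains a point of a fixed finite grid of spacing $\epsilon$. So (i) also shows that the length of $I_i(y)$ tends to $0$ in measure.

\medskip\noindent\textbf{Stage ii) Compactness.}
By Stage i), the bounded functions $\sum_k\phi_k(\ip{v_k}x)-b_M$ tend to $0$ in $L^1$, both on the unit disc and on each rectangle $\bigcup_{|y|\le1}\Gamma_i(y)$. Averaging over $\Gamma_i(y)$ shows that $\phi_i$ is within $o(1)$ in $L^1[-1,1]$ of
\[
y\mapsto b_M-\sum_{k\ne i}\frac1{2\beta}\int_{-\beta}^{\beta}\phi_k\bigl(y\ip{v_k}{v_i}+\zeta\ip{v_k}{v_i^\perp}\bigr)\,d\zeta .
\]
Each summand averages a function bounded by $q$ over a moving window of length at least $2\beta^2$. It is therefore $(q/\beta^2)$-Lipschitz. By the Arzel\`a--Ascoli theorem, $\phi_i$ converges in $L^1$ to a continuous function $\psi_i$ along a subsequence. With the limiting directions, $\sum_k\psi_k(\ip{v_k}x)$ is constant on the unit disc.

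\medskip\noindent\textbf{Stage iii) Identification.}
If $q=1$, then $\psi_1$ is constant. Otherwise, differentiate the last identity, in the sense of distributions, once along each $v_k^\perp$ with $k\ne i$. This gives $\psi_i^{(q-1)}=0$ on $(-1,1)$. In both cases, every $\psi_i$ is a polynomial of degree at most $R$.

Along a subsequence, one index $i$ attains $\max_k(a_k^+-a_k^-)$. For this index, each of the sets $\{\phi_i\le0\}$ and $\{\phi_i\ge1\}$ has measure at least $2\alpha-o(1)$. So $\psi_i$ is not constant. Since $\phi_i\to\psi_i$ in measure and the lengths of the intervals tend to $0$ in measure, $I_i$ is eventually $\eta$-polynomial.
\end{proof}

\subsection{Main Results}
\label{app:main}

\begin{theorem}[Depth Hierarchy for Personal Heads]
\label{thm:main}
Let $D,w\ge2$ and $\gamma\in(0,1/2]$, and suppose that $R=\lfloor\gamma^2w^D/4\rfloor-2\ge1$. There is a finite federation with the following properties.
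\begin{enumerate}
\item[(a)] For each $D'\in[D]$, error zero is attained by a model with layered heads of depth $D'$, width at most $w^{\lceil D/D'\rceil}+2D'$, and weight matrices of rank at most $2D'$.
\item[(b)] Every $R$-path model has error greater than $1/2-\gamma$.
\end{enumerate}
\end{theorem}

Part (a) holds for every $\mathfrak F_M$ by Section~\ref{sec:upper}. For part (b), let $M\ge2$ be a power of two. Put $r_1=1$, and for $j=1,\dots,M$ define
\[
s_j=r_j/M,\qquad\epsilon_j=s_j/M,\qquad r_{j+1}=\ell_j/M,
\]
where $\ell_j\le s_j$ is a power of two with $\kappa(\ell_j)\le\epsilon_j/M^2$. Finally, put $\delta=\ell_M$. The definition is not circular, because $\kappa$ depends only on $R$.

Suppose, for contradiction, that for every such $M$ some $R$-path model has error at most $1/2-\gamma$ on $\mathfrak F_M$. Give each $\theta\in\Theta$ the head of the client in its box, and call the resulting score $h_\theta$. The error of $h_\theta$ under $P_\theta$, averaged over $\theta$, is at most $1/2-\gamma+1/M$. From now on $M\to\infty$, and constants may depend on $D$, $w$ and $\gamma$.

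\begin{lemma}[From Advantage to Level Intervals]
\label{lem:intervals}
There are interval-valued functions $I_{\theta,j}$ on $\R$, for $\theta\in\Theta$ and $j\in[M]$, with the following properties.
\begin{enumerate}
\item[(a)] $I_{\theta,j}$ is constant on each cell $[i\ell_j,(i+1)\ell_j)$, $i\in\mathbb Z$, and is empty outside $[0,1)$.
\item[(b)] $|\{y:b\in I_{\theta,j}(y)\}|\le4\epsilon_j/\gamma$ for every $b\in\R$.
\item[(c)] Call an item $z$ \emph{good} for $\theta$ if $h_\theta(z)\in I_{\theta,j}(F_\theta(z))$ for all $j$. Call a level $y$ \emph{anchored} for $\theta$ if a random plain item at level $y$ is good with probability at least $\gamma$. For random $\theta$, uniform $y\in[0,1]$ and a random marked item $z$ at level $y$,
\[
\Pr[z\text{ is good and }y\text{ is anchored}]\ge\gamma^2/2-O(1/M).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\theta$, and consider the law of $h_\theta(z)$ for a plain item at a uniform level in $[0,1]$. Cut $\R$ at its lower quantiles of orders $\epsilon_j,2\epsilon_j,\dots,1-\epsilon_j$. The \emph{$j$-bins} are the cut points and the open intervals that remain. There are at most $2/\epsilon_j$ of them, and each open $j$-bin has mass at most $\epsilon_j$. The $M$-bins refine the $j$-bins.

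For $B\subseteq\R$, write $\mu_y^a(B)$ for $\mu^a_{\theta,y}(h_\theta^{-1}(B))$. The preimage of a bin is the difference of two nested sets in $\mathcal A_f$. So for $|\xi|\le\ell_j$, Lemma~\ref{lem:smooth} gives
\begin{equation}
\label{eq:bins}
\E_{\theta,y}\sum_{j\text{-bins }B}|\mu^a_{y+\xi}(B)-\mu^a_y(B)|\le\frac{4\kappa(\ell_j)}{\epsilon_j}\le\frac4{M^2}.
\end{equation}

The $M$-bins of two scores determine the prediction, unless both scores lie in the same open bin. By \eqref{eq:bins}, drawing the marked item at level $y$ instead of $y+\xi$ changes the joint law of $\xi$ and the two bins by at most $4/M^2$ on average. After this change, the bins are independent of the label. The accuracy is therefore at most $(1-p)/2+p+4/M^2$, where
\[
p=\E_{\theta,y}\sum_{\text{open }M\text{-bins }B}\mu_y^0(B)\,\mu_y^1(B).
\]
Hence $p\ge2\gamma-O(1/M)$. Bins with $\mu^0_y(B)<\gamma$ contribute at most $\gamma$ to $p$. So with probability at least $\gamma-O(1/M)$, the score of a marked item at level $y$ lies in an open $M$-bin $B$ with $\mu_y^0(B)\ge\gamma$.

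Write $B^-$ for the part of $\R$ to the left of $B$. For each bin as above, some multiple $\tau\in(0,1)$ of $\gamma/2$ satisfies
\begin{equation}
\label{eq:tau}
\mu_y^0(B^-)\le\tau-\gamma/4,\qquad\mu_y^0(B^-\cup B)\ge\tau+\gamma/4 .
\end{equation}
There are at most $2/\gamma$ such multiples. Fix one value $\tau$ such that, with probability at least $\gamma^2/2-O(1/M)$, the marked item's bin is open, has $\mu_y^0(B)\ge\gamma$ and satisfies \eqref{eq:tau}.

For $y\in[0,1)$, let $\bar\mu_{j,y}$ be the average of $\mu^0_{y'}$ over the cell of length $\ell_j$ that contains $y$. Define $I_{\theta,j}(y)$ to be the open $j$-bin $H$ with
\[
\bar\mu_{j,y}(H^-)\le\tau-\gamma/8,\qquad\bar\mu_{j,y}(H^-\cup H)\ge\tau+\gamma/8 .
\]
There is at most one such bin. If there is none, or if $y\notin[0,1)$, take the empty set. Property (a) is immediate. Property (b) follows because $\int_0^1\bar\mu_{j,y}(H)\,dy\le\epsilon_j$, while $\bar\mu_{j,y}(H)\ge\gamma/4$ wherever $H$ is chosen.

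Integrating \eqref{eq:bins} over $|\xi|\le\ell_j$ gives $\E_{\theta,y}\sum_H|\mu^0_y(H)-\bar\mu_{j,y}(H)|\le8/M^2$, where $H$ ranges over the $j$-bins. Outside an event of probability at most $64/(\gamma M)$, this sum is at most $\gamma/8$ for all $j$ at once. In that case, \eqref{eq:tau} implies that the $j$-bin containing $B$ is $I_{\theta,j}(y)$, for every $j$. Every item at level $y$ with score in $B$ is then good. Since $\mu_y^0(B)\ge\gamma$, the level is anchored. This proves (c).
\end{proof}

Call $(j,y)$ \emph{$\eta$-regular} for $\theta$ if the function $t\mapsto I_{\theta,j}(y+3s_jt)$ is $\eta$-polynomial.

\begin{lemma}[Local Polynomial Structure]
\label{lem:local}
Let $\theta\in\Theta$, $j\in[M]$ and $y\in[0,1]$ be independent and uniform. For every fixed $\eta>0$,
\[
\Pr[y\text{ is anchored and }(j,y)\text{ is not }\eta\text{-regular}]\to0 .
\]
\end{lemma}
\begin{proof}
Suppose that the probability is at least $\beta>0$ for infinitely many $M$. Draw $j$ uniformly from $[M]$ and $x$ uniformly from $Q=[-2,2)^2$. For every $v$, the square $Q$ contains the unit square
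\[
Q_v=\{yv+\zeta v^\perp:y,\zeta\in[0,1]\}.
\]
Given $x\in Q_v$, the item $(0,x)$ is a plain item at a uniform level.

Say that $\theta$ succeeds if $(0,x)$ is good and $(j,\ip vx)$ is not $\eta$-regular. This has probability at least $\beta\gamma/16$. By \eqref{eq:collision}, independent clients $\theta_1,\dots,\theta_J$ all succeed and have the same type at $(0,x)$ with probability at least $\rho=(\beta\gamma/(16C))^J$. With probability at least $\rho/2$, they do so and the lines $\R v_1,\dots,\R v_J$ are also pairwise separated by a small fixed angle. Call this event $\mathcal E$.

Given the $J$ clients, let $G$ be the set of $\tilde x\in Q$ such that $(0,\tilde x)$ is good for all of them and their types there agree. This set does not depend on $j$. Let $G_j$ be the union of the dyadic squares of side $r_j$ that meet $G$. Then $Q\supseteq G_1\supseteq\dots\supseteq G_{M+1}$, so
\[
\sum_{j=1}^M|G_j\setminus G_{j+1}|\le16 .
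\]
Let $x'=x+3s_je$, with $e$ uniform in the disc of radius $2$. Suppose that $x\in G$ and $x'\notin G_{j+1}$. Then either $x$ and $x'$ lie in different squares of side $r_j$, or $x'\in G_j\setminus G_{j+1}$. The first event has probability at most $12s_j/r_j=12/M$. The second has probability at most $1/M$, because $j$ is uniform and $x'$ has density at most $1/16$ given $j$.

By Markov's inequality, for large $M$ we can therefore fix $(\theta_1,\dots,\theta_J,j,x)\in\mathcal E$ with
\[
\Pr_e[x'\notin G_{j+1}]\le M^{-1/2}.
\]
Take $c$ from Lemma~\ref{lem:paths}. For the indices with $c_i\ne0$, put
\[
I_i^M(t)=c_i\,I_{\theta_i,j}\bigl(\ip{v_i}x+3s_jt\bigr).
\]
Along a subsequence, these indices are fixed and their directions converge to pairwise nonparallel limits. Hypothesis (i) of Lemma~\ref{lem:rigid} holds by Lemma~\ref{lem:intervals}(b), because $\epsilon_j/s_j=1/M$.

To check (ii), suppose that $x'\in G_{j+1}$. Then some $\tilde x\in G$ is within $2r_{j+1}=2\ell_j/M$ of $x'$. The variable $\ip{v_i}{x'}$ has density $O(1/s_j)$ on an interval of length $12s_j\ge\ell_j$. So it is within $2\ell_j/M$ of a multiple of $\ell_j$ with probability $O(1/M)$. Outside these events, $\ip{v_i}{\tilde x}$ and $\ip{v_i}{x'}$ lie in the same cell for every $i$, and hence
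\[
0=\sum_ic_i\,h_{\theta_i}(0,\tilde x)\in\sum_{i:\,c_i\ne0}I_i^M(\ip{v_i}e).
\]
This proves (ii). By Lemma~\ref{lem:rigid}, some $I_i^M$ is $\eta$-polynomial. Then $(j,\ip{v_i}x)$ is $\eta$-regular for $\theta_i$, which contradicts $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By a diagonal argument, Lemma~\ref{lem:local} remains true for some sequence $\eta_M\to0$. Call a marked item $z$ with scale index $j$ \emph{usable} for $\theta$ if it is good and $(j,F_\theta(z))$ is $\eta_M$-regular. By Lemma~\ref{lem:intervals}(c), a random marked item at a uniform level is usable for a random client with probability at least $\gamma^2/2-o(1)$.

\medskip\noindent\textbf{Stage i) Choosing the clients.}
Draw $j\in[M]$, $x\in Q$ and a point $e$ of the unit disc, all uniformly. Consider the $w^D$ items
\[
z_\omega(e)=(j,\omega,x+s_je),\qquad\omega\in[w]^D .
\]
Given $\theta,j,\omega,e$ and the event $x\in Q_v$, the position of $z_\omega(e)$ is uniform on $Q_v+s_je$. The position of a marked item at a uniform level is uniform on $Q_v-s_jm_\omega(u)v$. These laws differ by $O(s_j)=O(1/M)$ in total variation. So, given $x\in Q_v$, the expected fraction of words $\omega$ with $z_\omega(e)$ usable is at least $\gamma^2/2-o(1)$. Consequently, with unconditional probability at least $\gamma^2/64-o(1)$, at least $\gamma^2w^D/4\ge J+1$ of these items are usable.

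Apply \eqref{eq:collision}, labeling a client by its set of usable words and its types at all $w^D$ items. The number of labels does not depend on $M$. Along a subsequence, we obtain a fixed set $\Omega\subseteq[w]^D$ with $|\Omega|\ge J+1$, and a constant $\rho>0$, such that the following event $\mathcal E'$ has probability at least $\rho$: for every $\omega\in\Omega$, the item $z_\omega(e)$ is usable for all of $\theta_1,\dots,\theta_J$, and their types there agree.

Write $\theta_i=(v_i,u_i)$, fix $\omega_0\in\Omega$, and define the $J\times|\Omega|$ matrix
\[
\mathsf A_{i\omega}=m_\omega(u_i)-m_{\omega_0}(u_i).
\]
The monomials $m_\omega$ are distinct, so the polynomials $m_\omega-m_{\omega_0}$ with $\omega\ne\omega_0$ are linearly independent. There are at least $J$ of them. Hence some $J\times J$ minor of $\mathsf A$ is a nonzero polynomial in $u_1,\dots,u_J$. It follows that $\mathsf A$ has rank $J$ on a fixed compact set $\mathcal K\subseteq\Theta^J$ of probability at least $1-\rho/2$.

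For each large $M$, we can therefore fix clients $(\theta_1,\dots,\theta_J)\in\mathcal K$, an index $j$ and a point $x$ such that $\mathcal E'$ holds for all $e$ in a set $Z$ of probability at least $\rho/2$.

\medskip\noindent\textbf{Stage ii) A polynomial identity.}
Choose $e_0\in Z$, and let $y_i=F_{\theta_i}(z_{\omega_0}(e_0))$. For client $i$, the item $z_\omega(e)$ has level $y_i+3s_jt_{i\omega}(e)$, where
\[
t_{i\omega}(e)=\tfrac13\bigl(\ip{v_i}{e-e_0}+\mathsf A_{i\omega}\bigr)\in[-1,1].
\]
The pair $(j,y_i)$ is $\eta_M$-regular for $\theta_i$. Let $p_i\in\mathcal Q$, $a_i\ne0$ and $b_i$ witness this. Each $t_{i\omega}(e)$ has bounded density, and the items $z_\omega(e)$ are good for $e\in Z$ and $\omega\in\Omega$. So for $e$ in a set of probability at least $\rho/2-O(\eta_M)$,
\[
\bigl|h_{\theta_i}(z_\omega(e))-b_i-a_i\,p_i(t_{i\omega}(e))\bigr|\le|a_i|\,\eta_M
\qquad\text{for all }i\in[J],\ \omega\in\Omega .
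\]
Take $c$ from Lemma~\ref{lem:paths}, scaled so that $\max_i|c_ia_i|=1$, and put $\psi_i=c_ia_ip_i$. Apply the relation of that lemma at $z_\omega(e)$ and at $z_{\omega_0}(e)$, and subtract. For the same $e$ and all $\omega\in\Omega$, this gives
\begin{equation}
\label{eq:identity}
\Bigl|\sum_{i=1}^J\bigl(\psi_i(t_{i\omega}(e))-\psi_i(t_{i\omega_0}(e))\bigr)\Bigr|\le2J\eta_M .
\end{equation}

The clients, the point $e_0$ and the polynomials $\psi_i$ range over compact sets. Pass to a limit along a subsequence, keeping the same notation. The limiting matrix $\mathsf A$ has rank $J$. The limiting polynomials satisfy $\psi_i(0)=0$ and are not all zero. The sum in \eqref{eq:identity} converges uniformly on the disc to a polynomial in $e$. For every $\epsilon>0$, this polynomial has absolute value at most $\epsilon$ on a set of probability at least $\rho/2$. It thus vanishes on a set of positive measure, and hence identically.

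\medskip\noindent\textbf{Stage iii) The leading term.}
Let $d\ge1$ be the largest degree among the $\psi_i$, and let $\alpha_i$ be the coefficient of $t^d$ in $\psi_i$. The part of the identity that is homogeneous of degree $d-1$ in $e-e_0$ reads
\[
3^{-d}\,d\sum_{i=1}^J\alpha_i\,\ip{v_i}{e-e_0}^{d-1}\,\mathsf A_{i\omega}=0
\qquad\text{for all }e\in\R^2,\ \omega\in\Omega .
\]
Choose $e$ with $\ip{v_i}{e-e_0}\ne0$ for every $i$. This gives a nontrivial linear dependence among the rows of $\mathsf A$, which has rank $J$. The contradiction shows that some $\mathfrak F_M$ satisfies (b).
\end{proof}

\begin{corollary}[Ensembles and Regression]
\label{cor:main}
The federation of Theorem~\ref{thm:main} has the following properties.
\begin{enumerate}
\item[(a)] Suppose that an ensemble of $T$ layered heads of depth at most $D'$ and width at most $W$, on arbitrary shared bodies, has error at most $1/2-\gamma$. Then
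\[
T(W+1)^{D'}>\gamma^2w^D/4-2 .
\]
In particular, if $D'$ divides $D$, the least width $W^*$ at which single layered heads of depth $D'$ reach this error satisfies
\[
\bigl(\gamma^2w^D/4-2\bigr)^{1/D'}-1<W^*\le w^{D/D'}+2D' .
\]
\item[(b)] Take any $R$-path model and any nondecreasing personal link functions $\chi_k:\R\to\R$. Draw a client $k$ uniformly, let $F_k$ be its utility, and let $z$ be a uniformly chosen member of a pair drawn from $P_k$. Then
\[
\Pr\bigl[\,|\chi_k(h_k(z))-F_k(z)|>\gamma\delta/2\,\bigr]>1/4-\gamma .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The ensemble has at most $T(W+1)^{D'}$ paths. By Theorem~\ref{thm:main}(b), this number is at least $R+1>\gamma^2w^D/4-2$. The upper bound on $W^*$ is Theorem~\ref{thm:main}(a).

(b) Let $p$ be the displayed probability. If both items of a pair are predicted within $\gamma\delta/2$ and $|\xi|>\gamma\delta$, then $\chi_k\circ h_k$ orders the pair strictly and correctly, and so does $h_k$. The comparison error is therefore at most $2p+\gamma$. By Theorem~\ref{thm:main}(b) it exceeds $1/2-\gamma$, so $p>1/4-\gamma$.
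\end{proof}

\end{document}
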